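# GENERALIZED PROJECTION METHOD FOR UNBOUNDED STRONGLY MONOTONE VARIATIONAL INEQUALITIES: CONVERGENCE AND SHARP RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized projection method for a solvable, strongly monotone, multivalued variational inequality on a closed convex subset of $\mathbb R^n$ with nonempty interior. No continuity is assumed, and neither the operator nor the search directions need be bounded. If the stepsizes are not summable, the iterates converge to the solution exactly when their successive differences tend to zero. A stepsize rule using the modulus of strong monotonicity gives an error $O(N^{-1/2})$ after $N$ iterations. The leading constant is governed by a bound for the gap function on one ball. When this bound is not too small and the dimension is unrestricted, the constant can be made arbitrarily close to the best one for deterministic methods. On each fixed problem the error is in fact $o(N^{-1/2})$. Even in the plane, no stepsize rule gives the usual projection method a better rate on all problems.

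*2020 Mathematics Subject Classification.* 65K15, 47H05, 90C25, 90C60.

*Key words and phrases.* Multivalued variational inequalities, generalized projection method, unbounded operator, rate of convergence, lower complexity bound.

## 1. Introduction

Throughout the paper, $K\subset\mathbb R^n$ is closed and convex, and $F$ assigns a nonempty set $F(x)\subset\mathbb R^n$ to each $x\in K$. We are concerned with the problem

$$\text{find } x^*\in K \text{ and } v^*\in F(x^*) \text{ with } \langle v^*,x-x^*\rangle\ge0\quad\forall x\in K.\qquad \mathrm{VIP}(K,F)$$

For $F$ strongly monotone with modulus $\beta$, Anh, Muu and Strodiot [1] introduced the generalized projection method

$$x^{j+1}=P_K(x^j+\rho_jw^j),\qquad -w^j\in F(x^j)+N_K(x^j),\qquad\rho_j>0,\tag{1.1}$$

where $x^0\in K$, $P_K$ is the Euclidean projection and $N_K$ is the normal cone. Their main theorem [1, Theorem 2.1] gives the inequality

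$$\|x^{j+1}-x^*\|^2\le(1-2\beta\rho_j)\|x^j-x^*\|^2+\rho_j^2\|w^j\|^2.\tag{1.2}$$

It concludes that $x^j\to x^*$ if $\sum\rho_j=\infty$, $\sum\rho_j^2<\infty$, $\rho_j<\min\{1,1/(2\beta)\}$ and $\{w^j\}$ is bounded. The rescaling in [1, Remark 2.2] does not remove the last hypothesis, because the rescaled stepsizes are assumed to have a divergent sum.

Restrictions on the size of $F$ are common in this subject. Bruck [4] obtained the rate $O(N^{-1/2})$ near a solution interior to the domain. Dunn [8] obtained it for selections that are bounded on bounded sets, and improved it to $o(N^{-1/2})$ when the selection is also continuous and vanishes at the solution. Williamson [21] allowed the directions to grow like $j^{1/2}$. Later results assume local boundedness [2], Hölder continuity or bounded variation [19], or, in convex minimization, growth conditions on the function or its subgradients [9, 10]. The method of [22] deals with singular subgradients by staying in the interior of $K$.

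If $K$ is bounded and the Minty gap function is bounded on $K$, the certificates of [13, 18] cover unbounded operators. Their dimension-free estimate is a gap of order $N^{-1/2}$ at a weighted average of the iterates, hence a distance of order $N^{-1/4}$.

We assume only that $F$ is strongly monotone, that a solution exists and, with no real loss, that $\operatorname{int}K\neq\emptyset$. For every choice of the directions in (1.1), we prove the following.

(i) If $\sum\rho_j(1+\|w^j\|)=\infty$, then $x^j\to x^*$ if and only if $x^{j+1}-x^j\to0$.

(ii) A stepsize rule that uses $\beta$ and an arbitrary $\gamma>0$ gives
$$\|x^N-x^*\|\le\frac{\Delta/\delta+\gamma}{\beta\sqrt N}+\frac CN .$$
Here $\Delta$ bounds the gap function on a ball of radius $\delta$ in $K$. Such a ball always exists, the method need not know it, and $C$ does not depend on $n$.

(iii) On each fixed problem, the same rule gives $\|x^N-x^*\|=o(N^{-1/2})$.

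Both rates are sharp. If $\Delta\ge\beta\delta^2$ and the dimension is unrestricted, then $\Delta/(\beta\delta)$ is the exact asymptotic minimax constant for deterministic methods. For $n=2$ and directions in $-F(x^j)$, no choice of positive stepsizes improves (iii) on all problems.

Statement (iii) shows that, in finite dimension, Dunn's faster rate needs neither boundedness nor continuity. Little-$o$ rates for the related Frank–Wolfe method are known under sharpness or uniqueness conditions [15, 16]. Cutting-plane methods, at a higher cost per iteration, converge linearly in fixed dimension [13, 18], and (iii) is not meant to compete with them.

Section 2 contains the convergence criterion, the stepsize rule and the estimate (ii). Statement (iii) is proved in Section 3, and the two lower bounds in Section 4. In Section 5 we show that (ii) remains true without projections when $K$ is given by a convex inequality satisfying Slater's condition.

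## 2. A safeguarded projection method

We begin with two standard notions.

**Definition 2.1.** a) $F$ is *strongly monotone* with modulus $\beta>0$ if $\langle v-u,x-z\rangle\ge\beta\|x-z\|^2$ whenever $x,z\in K$, $v\in F(x)$ and $u\in F(z)$.

b) The *(Minty) gap function* of $\mathrm{VIP}(K,F)$ is
$$G(z):=\sup\{\langle v,z-x\rangle:\ x\in K,\ v\in F(x)\}.$$

From now on, $F$ is strongly monotone with modulus $\beta$, the problem has a solution $x^*$, and $\operatorname{int}K\ne\emptyset$. If the interior is empty, one works in the affine hull of $K$ and replaces the values of $F$ and the directions $w^j$ by their components parallel to it. This does not affect (1.1), but $\|w^j\|$ must then be read as the norm of that component.

We write $B(y,\delta)$ for a closed ball and put
$$T:=F+N_K,\qquad g^j:=-w^j\in T(x^j),\qquad r_j:=\|x^j-x^*\|.$$
The operator $T$ is strongly monotone with modulus $\beta$, and $0\in T(x^*)$. Hence

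$$\langle g,x-x^*\rangle\ge\beta\|x-x^*\|^2\qquad\forall x\in K,\ g\in T(x).\tag{2.1}$$

Together with the nonexpansiveness of $P_K$, this gives (1.2).

Our assumptions do not make $F$ bounded, even near $x^*$. For instance, let $K=\{(p,q):p^2\le q\}$, let $F(0)=\{0\}$, and elsewhere let $F$ be the gradient of $\frac12(p^2+q^2)+p^2/q$. Then $x^*=0$, and $F$ is unbounded in every neighborhood of $x^*$.

**Theorem 2.1.** *Let $\{x^j\}$ satisfy (1.1) with $\sum_j\rho_j(1+\|w^j\|)=\infty$. Then $x^j\to x^*$ if and only if $\|x^{j+1}-x^j\|\to0$.*

The proof rests on the next lemma, which says that a large value of $T$ points away from an interior ball. Inequalities of this type are classical for evolution equations [3, 5]. Interior balls are used for the same purpose in [13, 17, 18].

**Lemma 2.1.** a) *For $z\in K$ and $u\in F(z)$,*
$$\frac\beta4\|z-x^*\|^2\le G(z)\le\frac{\|u\|^2}{4\beta}.$$

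b) *$G$ is bounded on every closed ball contained in $\operatorname{int}K$.*

c) *If $B(y,\delta)\subset K$, $G\le\Delta$ on this ball and $M:=\Delta/\delta$, then*

$$\langle g,x-y\rangle\ge\delta(\|g\|-M)\tag{2.2}$$

*for all $x\in K$ and $g\in T(x)$.*

*Proof.* a) For the left inequality, take $x=(z+x^*)/2$ in the definition of $G$ and use (2.1). For the right one, note that every $v\in F(x)$ satisfies
$$\langle v,z-x\rangle\le\langle u,z-x\rangle-\beta\|z-x\|^2\le\|u\|^2/(4\beta).$$

b) $G$ is convex, and finite on $K$ by a). It is therefore continuous on $\operatorname{int}K$.

c) Write $g=v+p$ with $v\in F(x)$ and $p\in N_K(x)$. For $z\in B(y,\delta)$ we have $\langle g,z-x\rangle\le\langle v,z-x\rangle\le\Delta$. Maximizing over $z$ gives (2.2). □

*Proof of Theorem 2.1.* Only sufficiency needs proof. Take $y,\delta,M$ as in Lemma 2.1 c) and fix $\varepsilon>0$. Choose $t\in(0,1/2]$ such that
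$$t\|y-x^*\|\le\varepsilon,\qquad t\delta(M+1)\le\beta\varepsilon^2/2,$$
and put $z:=x^*+t(y-x^*)\in K$. Let $j_0$ be such that $\|x^{j+1}-x^j\|\le\min\{\varepsilon,t\delta/2\}$ for $j\ge j_0$.

Suppose that $j\ge j_0$ and $r_j\ge\varepsilon$. By (2.1) and (2.2),
$$\langle g^j,x^j-z\rangle\ge(1-t)\beta\varepsilon^2+t\delta(\|g^j\|-M)\ge t\delta(1+\|g^j\|).$$
Hence $\langle g^j,x^{j+1}-z\rangle\ge t\delta(1+\|g^j\|)/2$. The characterization of the projection gives $\langle x^j-x^{j+1},x^{j+1}-z\rangle\ge\rho_j\langle g^j,x^{j+1}-z\rangle$, and so

$$\|x^{j+1}-z\|^2\le\|x^j-z\|^2-t\delta\rho_j(1+\|g^j\|).\tag{2.3}$$

Because the series diverges, (2.3) cannot hold for all $j\ge j_0$. Thus $r_{j_1}<\varepsilon$ for some $j_1\ge j_0$.

For $j\ge j_1$ there are two possibilities. If $r_j<\varepsilon$, then $\|x^{j+1}-z\|\le3\varepsilon$. Otherwise (2.3) gives $\|x^{j+1}-z\|\le\|x^j-z\|$. By induction, $\|x^j-z\|\le3\varepsilon$, and hence $r_j\le4\varepsilon$, for all $j\ge j_1$. □

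**Remark 2.1.** (i) Since $\|x^{j+1}-x^j\|\le\rho_j\|w^j\|$, Theorem 2.1 contains the convergence statement of [1, Theorem 2.1]. It also shows that the choice $\rho_j=t_j/\max\{1,\|w^j\|\}$, with $0<t_j\to0$ and $\sum t_j=\infty$, always converges. This choice requires no knowledge of $\beta$.

(ii) Some control of the steps is indispensable. For $K=[-1,1]$, $F(x)=x$, $x^0=1$ and any $\rho_j\in(0,1)$, the directions $w^j=-2x^j/\rho_j$ are admissible and give $x^j=(-1)^j$.

To obtain a rate, we weight each direction by the inverse of its norm, as Levy [12] does for strongly convex minimization. We add a safeguard that forces the step lengths to zero however large the directions are.

**ALGORITHM 2.1**

**Step 0.** Pick $\gamma>0$ and $x^0\in K$. Put $b_0:=0$ and $j:=0$.

**Step 1.** Take any $w^j$ with $-w^j\in F(x^j)+N_K(x^j)$. Compute $\theta_j:=\gamma/\max\{\gamma,\|w^j\|\}$ and

$$b_{j+1}:=\max\{b_j+\theta_j,\ (j+1)^{2/3}\}.\tag{2.4}$$

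**Step 2.** Put $\rho_j:=\theta_j/(\beta b_{j+1})$ and $x^{j+1}:=P_K(x^j+\rho_jw^j)$. Increase $j$ by one and return to Step 1.

If $\|w^j\|\le\gamma$ for all $j$, this is the classical rule $\rho_j=1/(\beta(j+1))$.

**Theorem 2.2.** *Let $\{x^j\}$ be generated by Algorithm 2.1. Let $y\in K$, $\delta>0$ and $M\ge0$ be such that (2.2) holds for all pairs $(x^j,g^j)$. Then*

$$\|x^N-x^*\|\le\frac{M+\gamma}{\beta\sqrt N}+\frac CN\qquad\forall N\ge1,\tag{2.5}$$

*where $C$ depends only on $\beta,\gamma,\delta,M$ and on upper bounds for $\|x^0-x^*\|$ and $\|y-x^*\|$. Such $y,\delta,M$ always exist. In particular, one may take*

a) *$M=\Delta/\delta$, if $G\le\Delta$ on a ball $B(y,\delta)\subset K$;*

b) *$M=m^2/(4\beta\delta)$, if the values of $F$ have norm at most $m$ on such a ball;*

c) *$M=\sup_j\|w^j\|$ and $y=x^*$, if this supremum is finite.*

We isolate the computation in a lemma, since it will be used again in Section 5.

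**Lemma 2.2.** *Let $x^j,s^j\in\mathbb R^n$ and $\theta_j\in[0,1]$, and define $b_j$ by $b_0=0$ and (2.4). Suppose that, for all $j$,*

$$\|x^{j+1}-z\|\le\Big\|x^j-\frac{s^j}{\beta b_{j+1}}-z\Big\|\qquad\text{for } z=x^*\text{ and }z=y,\tag{2.6}$$

$$\|s^j\|\le\gamma,\qquad\langle s^j,x^j-x^*\rangle\ge\beta\theta_jr_j^2,\qquad\langle s^j,x^j-y\rangle\ge\delta\big(\gamma-(M+\gamma)\theta_j\big).\tag{2.7}$$

*Then (2.5) holds. Moreover $N/C\le b_N\le N$ for all $N$, and $b_{j+1}=b_j+\theta_j$ for all large $j$.*

*Proof.* The letter $C$ denotes various constants of the kind described in Theorem 2.2. From (2.4),
$$j^{2/3}\le b_j\le j,\qquad0\le b_{j+1}-b_j\le1,\qquad\sum_{j<N}\theta_j\le b_N.$$
Squaring (2.6) with $z=x^*$ gives

$$r_{j+1}^2\le\Big(1-\frac{2\theta_j}{b_{j+1}}\Big)r_j^2+\frac{\gamma^2}{\beta^2b_{j+1}^2}.\tag{2.8}$$

Since $\sum j^{-4/3}<\infty$, it follows that $r_j\le C$. Consequently the numbers $Q_j:=\|x^j-y\|^2-\|x^*-y\|^2$ satisfy $|Q_j|\le Cr_j$.

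Squaring (2.6) with $z=y$ and multiplying by $b_{j+1}$, we obtain
$$\frac{2\delta}\beta\big(\gamma-(M+\gamma)\theta_j\big)\le b_{j+1}(Q_j-Q_{j+1})+\frac{\gamma^2}{\beta^2b_{j+1}}.$$
Summation by parts over $j<N$ yields

$$\gamma N\le(M+\gamma)b_N+C\Big[\sum_{j<N}(b_{j+1}-b_j)r_j+b_Nr_N+\sum_{j=1}^N\frac1{b_j}\Big].\tag{2.9}$$

We use (2.9) twice. First, the bracket is at most $Cb_N+3N^{1/3}\le Cb_N$, so $b_N\ge N/C$. Hence there is an index $J\le C$ such that $b_{j+1}>(j+1)^{2/3}$, and therefore $b_{j+1}=b_j+\theta_j$, for $j\ge J$. For these $j$ we have $1-2\theta_j/b_{j+1}\le(b_j/b_{j+1})^2$, and (2.8) gives
$$b_{j+1}^2r_{j+1}^2\le b_j^2r_j^2+\gamma^2/\beta^2.$$
Thus, for all $N\ge1$,

$$b_Nr_N\le\frac\gamma\beta\sqrt N+C,\qquad r_N\le\frac C{\sqrt N}.\tag{2.10}$$

Second, (2.10) shows that the bracket in (2.9) is at most $C\sqrt N$. Multiplying (2.9) by $r_N$ and using (2.10) again, we get
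$$\gamma Nr_N\le(M+\gamma)\frac\gamma\beta\sqrt N+C.$$
This is (2.5). □

*Proof of Theorem 2.2.* Put $s^j:=\theta_jg^j$. Then (2.6) holds because $P_K$ is nonexpansive. The definition of $\theta_j$ gives $\gamma-\gamma\theta_j\le\|s^j\|\le\gamma$. Hence (2.7) follows from (2.1) and (2.2), and Lemma 2.2 applies. The existence of $y,\delta,M$ and cases a), b) come from Lemma 2.1. Case c) comes from (2.1). □

## 3. A faster rate in fixed dimension

We now show that, under mild regularity of the stepsizes, the rate predicted by (1.2) is never attained in $\mathbb R^n$.

**Theorem 3.1.** *Let $\{x^j\}$ satisfy (1.1). Let $\{\tau_j\}$ be a positive nonincreasing sequence such that*

$$\tau_j\to0,\qquad\tau_j-\tau_{j+1}=O(\tau_j^2),\qquad\rho_j\max\{1,\|w^j\|\}\le\tau_j.\tag{3.1}$$

*Suppose that there are positive numbers $\omega_j=O(\tau_j)$ with*

$$\omega_{j+1}\ge(1-2\beta\rho_j)\omega_j+\tau_j^2\qquad\text{for all large } j.\tag{3.2}$$

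*Then $\|x^j-x^*\|^2=o(\tau_j)$.*

Condition (3.2) is what one needs to deduce $r_j^2=O(\tau_j)$ from (1.2). The gain comes from the following lemma, according to which the last term of (1.2) telescopes up to an arbitrarily small multiple of $\tau_j^2$. The splitting of the space in its proof is in the spirit of the $\mathcal{VU}$-decomposition [11].

**Lemma 3.1.** *Assume (3.1) and $x^j\to x^*$. For every $\eta>0$ there are numbers $E_j=r_j^2+o(\tau_j)$ such that*
$$E_{j+1}\le(1-2\beta\rho_j)E_j+\eta\tau_j^2\qquad\text{for all large } j.$$

*Proof.* After a translation, $x^*=0$.

*Step 1: a subspace attached to the solution.* Put $N_0:=N_K(0)$ and
$$S:=\{u:\ \langle g-u,x\rangle\ge\beta\|x\|^2\quad\forall x\in K,\ g\in T(x)\}.$$
This set is closed and convex, and by (2.1) it contains $N_0$. Therefore
$$V:=\{u:\ tu\in S\text{ and }-tu\in S\text{ for some }t>0\}$$
is a subspace. Taking a basis of $V$, we find $c>0$ such that $S_0:=S\cap V$ contains all vectors of $V$ of norm at most $c$. So
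$$\sigma(\xi):=\sup_{u\in S_0}\langle u,\xi\rangle\ge c\|\xi\|\qquad\forall\xi\in V.$$

Take $y,\delta,\Delta,M$ as in Lemma 2.1 c) and put $d:=y/\delta$. For $u\in S$, $z\in B(y,\delta)$ and $v\in F(z/2)$ we have $\langle u,z/2\rangle\le\langle v,z/2\rangle\le G(z)\le\Delta$. Maximizing over $z$, and recalling that $y\in K$, we obtain

$$\|u\|+\langle d,u\rangle\le2M\quad\forall u\in S,\qquad\langle d,p\rangle\le0\quad\forall p\in N_0.\tag{3.3}$$

*Step 2: the increments.* Define
$$\mu_j:=\rho_j/\tau_j\in(0,1],\qquad a^j:=\mu_jg^j,\qquad p^j:=(x^j-\rho_jg^j-x^{j+1})/\tau_j\in N_K(x^{j+1}).$$
Then $x^j-x^{j+1}=\tau_j(a^j+p^j)$, and $a^j$, $p^j$, $a^j+p^j$ have norm at most $1$. Let $\hat a^j$ be the projection of $a^j$ onto $\mu_jS_0$, and $\hat p^j$ the projection of $p^j$ onto $N_0\cap V$. Both have norm at most $1$. Put
$$\varepsilon_j:=\|a^j-\hat a^j\|+\|p^j-\hat p^j\|.$$
We claim that for every $\eta'>0$ there is $e\in\mathbb R^n$ such that

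$$\varepsilon_j\le\eta'+\langle e,a^j+p^j\rangle\qquad\text{for all large } j.\tag{3.4}$$

Let $(\mu,a,p,\varepsilon)$ be a cluster point of the bounded sequence $(\mu_j,a^j,p^j,\varepsilon_j)$. Then $p\in N_0$. Passing to the limit in
$$\langle\mu_jg-a^j,x-x^j\rangle\ge\mu_j\beta\|x-x^j\|^2\qquad(x\in K,\ g\in T(x)),$$
we find $a/\mu\in S$ if $\mu>0$, and $a\in N_0$ if $\mu=0$. In both cases $a,p\in S$.

If moreover $a,p\in V$, then $\varepsilon=0$. Indeed, $\|p^j-\hat p^j\|\le\|p^j-p\|$. If $\mu>0$, then $\|a^j-\hat a^j\|\le\|a^j-\mu_ja/\mu\|$. If $\mu=0$, then $a\in N_0\cap V\subset\mu_jS_0$, so $\|a^j-\hat a^j\|\le\|a^j-a\|$.

Let $W\subset\mathbb R^{n+1}$ be the convex hull of $(0,0)$ and of all pairs $(a+p,\varepsilon)$ arising from cluster points. It is compact. Suppose that $\sum_i\lambda_i(a_i+p_i)=0$ for finitely many cluster points, with $\lambda_i>0$ and $\sum\lambda_i\le1$. Then $-\lambda_ia_i/2$ and $-\lambda_ip_i/2$ are convex combinations of points of $S$. So all $a_i,p_i$ lie in $V$, and the corresponding values of $\varepsilon$ vanish. This proves that $(0,\eta')\notin W$.

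By strict separation, there are $e'$ and $\kappa$ with $\langle e',s\rangle+\kappa\varepsilon<\kappa\eta'$ for all $(s,\varepsilon)\in W$. Since $(0,0)\in W$, we have $\kappa>0$. With $e:=-e'/\kappa$, inequality (3.4) holds strictly at every cluster point, hence for all large $j$.

*Step 3: a correction term.* Put $A:=1+M/c$, $R:=A^2+A\|d\|$ and
$$\psi(\xi):=\min\{\|\xi\|^2,\ R+\langle d,\xi\rangle\}\qquad(\xi\in V).$$
Fix $j$ and omit it from $\mu_j,\hat a^j,\hat p^j$. The points $\xi:=P_Vx^j/\tau_j$ and $\xi^+:=P_Vx^{j+1}/\tau_j$ satisfy
$$\|\xi-\xi^+\|\le1,\qquad\|\xi-\hat a-\hat p-\xi^+\|\le\varepsilon_j.$$
We show that, with $C$ independent of $j$,

$$\|\hat a\|^2-\|\hat p\|^2-2\mu\sigma(\xi)\le\psi(\xi^+)-\psi(\xi)+C\varepsilon_j.\tag{3.5}$$

Suppose first that $\psi(\xi^+)=\|\xi^+\|^2$. Then $\|\xi^+\|^2\le R+\|d\|\|\xi^+\|$, so $\xi^+$ and $\xi$ are bounded independently of $j$. We have $\langle\hat a,\xi\rangle\le\mu\sigma(\xi)$ and $\langle\hat p,\xi^+\rangle=\langle\hat p,x^{j+1}\rangle/\tau_j\le0$. Hence
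$$\|\xi\|^2-2\mu\sigma(\xi)+\|\hat a\|^2\le\|\xi-\hat a\|^2\le\|\xi^++\hat p\|^2+C\varepsilon_j\le\|\xi^+\|^2+\|\hat p\|^2+C\varepsilon_j.$$
As $\psi(\xi)\le\|\xi\|^2$, this gives (3.5).

Otherwise $\psi(\xi^+)=R+\langle d,\xi^+\rangle<\|\xi^+\|^2$. Then $\|\xi^+\|>A$, so $\|\xi\|\ge M/c$ and $\sigma(\xi)\ge M$. By (3.3),
$$\|\hat a\|^2\le\|\hat a\|\le2\mu M-\langle d,\hat a+\hat p\rangle\le2\mu\sigma(\xi)+\langle d,\xi^+-\xi\rangle+\|d\|\varepsilon_j.$$
As $\psi(\xi)\le R+\langle d,\xi\rangle$, this again gives (3.5).

*Step 4: the modified inequality.* We have $x^j-\rho_jg^j=x^{j+1}+\tau_jp^j$ and $\langle p^j,x^{j+1}\rangle\ge0$. By the definition of $S$, also $\langle g^j,x^j\rangle\ge\beta r_j^2+\tau_j\sigma(\xi)$. Taking squared norms, we obtain
$$r_{j+1}^2\le(1-2\beta\rho_j)r_j^2+\tau_j^2\big(\|a^j\|^2-\|p^j\|^2-2\mu_j\sigma(\xi)\big).$$
Replacing $a^j,p^j$ by $\hat a^j,\hat p^j$ changes the last parenthesis by at most $2\varepsilon_j$. By (3.5), it is therefore at most $\psi(\xi^+)-\psi(\xi)+(C+2)\varepsilon_j$.

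By (3.4), we can choose $e$ such that $(C+2)\varepsilon_j\le\eta/2+\langle e,a^j+p^j\rangle$ for large $j$. Define
$$\Psi(\tau,x):=\min\{\|P_Vx\|^2,\ R\tau^2+\tau\langle d,P_Vx\rangle\}-\tau\langle e,x\rangle.$$
Then, for large $j$,

$$r_{j+1}^2-\Psi(\tau_j,x^{j+1})\le(1-2\beta\rho_j)r_j^2-\Psi(\tau_j,x^j)+\frac\eta2\tau_j^2.\tag{3.6}$$

Now $\Psi(0,x)=0$, and for $0\le\tau'\le\tau$,
$$|\Psi(\tau,x)-\Psi(\tau',x)|\le(\tau-\tau')\big(2R\tau+(\|d\|+\|e\|)\|x\|\big).$$
Since $x^j\to0$, it follows from (3.1) that
$$\Psi(\tau_j,x^j)=o(\tau_j),\qquad\rho_j\Psi(\tau_j,x^j)=o(\tau_j^2),\qquad\Psi(\tau_j,x^{j+1})-\Psi(\tau_{j+1},x^{j+1})=o(\tau_j^2).$$
By (3.6), the numbers $E_j:=r_j^2-\Psi(\tau_j,x^j)$ have the required properties. □

*Proof of Theorem 3.1.* Discarding finitely many terms, we may assume that $2\beta\rho_j\le1$ and that (3.2) holds for all $j$. By (1.2) and induction, $r_j^2\le\max\{1,r_0^2/\omega_0\}\,\omega_j$. Hence $x^j\to x^*$.

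Choose $C$ with $\omega_j\le C\tau_j$ for all $j$. Fix $\eta>0$, take $E_j$ from Lemma 3.1, and put $u_j:=\max\{0,E_j-\eta\omega_j\}$. For large $j$ we have $u_{j+1}\le(1-2\beta\rho_j)u_j$, and so
$$\frac{u_{j+1}}{\omega_{j+1}}\le\Big(1-\frac{\tau_j^2}{\omega_{j+1}}\Big)\frac{u_j}{\omega_j}\le\Big(1-\frac{\tau_j}C\Big)\frac{u_j}{\omega_j}.$$
By (3.1), the differences $1/\tau_{j+1}-1/\tau_j$ are bounded, so $\sum\tau_j=\infty$. Thus $u_j/\omega_j\to0$, and $\limsup r_j^2/\tau_j\le C\eta$. Since $\eta$ is arbitrary, the theorem follows. □

**Corollary 3.1.** a) *Every sequence generated by Algorithm 2.1 satisfies $\|x^N-x^*\|=o(N^{-1/2})$.*

b) *In (1.1), let $\{w^j\}$ be bounded and $\rho_j=c(j+1)^{-s}$, where either $0<s<1$ and $c>0$, or $s=1$ and $2\beta c>1$. Then $\|x^N-x^*\|=o(N^{-s/2})$.*

*Proof.* a) Put $\kappa:=\max\{1,\gamma\}/\beta$, $\tau_j:=\kappa/b_{j+1}$, and $\omega_j:=\kappa^2j/b_j^2$ for $j\ge1$. Since $0\le b_{j+1}-b_j\le1$, condition (3.1) holds. By Lemma 2.2, both $\tau_j$ and $\omega_j$ are of exact order $1/j$, and $1-2\beta\rho_j\le(b_j/b_{j+1})^2$ for large $j$. As $\omega_{j+1}=(b_j/b_{j+1})^2\omega_j+\tau_j^2$, condition (3.2) holds too.

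b) There is $\ell\in(0,2\beta)$ with $\rho_j-\rho_{j+1}\le\ell\rho_j^2$ for large $j$. Take $\kappa:=\sup_j\max\{1,\|w^j\|\}$, $\tau_j:=\kappa\rho_j$ and $\omega_j:=\kappa^2\rho_j/(2\beta-\ell)$. □

**Remark 3.1.** Finite dimension is essential. In $\ell^2$, let $F$ be the subdifferential of $\frac12\|x\|^2+\sup_ix_i$, so that $x^*=0$. Take $x^0=e_1$, $\rho_j=1/(j+1)$ and $-w^j=x^j+e_{j+1}$. Then $x^j=-(e_1+\dots+e_j)/j$ and $\|x^j\|=j^{-1/2}$ for $j\ge1$.

## 4. Lower bounds

We first compare Algorithm 2.1 with arbitrary deterministic methods on $K=\mathbb R^n$. Such a method chooses $x^0$. For $j<N$, it receives one vector $v^j\in F(x^j)$ and chooses $x^{j+1}$ as a function of all it has seen. Its error is $\|x^N-x^*\|$.

For a class $\mathcal C$ of problems, let $\mathcal E_N(\mathcal C)$ be the supremum over $n$ of the least worst-case error of such methods. We consider two classes of solvable problems with modulus $\beta$:

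- $\mathcal C_1$, where $G\le\Delta$ on $B(0,\delta)$;
- $\mathcal C_2$, where the values of $F$ have norm at most $m$ on $B(0,\delta)$.

**Theorem 4.1.** a) *If $\Delta\ge\beta\delta^2$, then*
$$\lim_{N\to\infty}\sqrt N\,\mathcal E_N(\mathcal C_1)=\frac\Delta{\beta\delta}.$$

b) *If $m>4\beta\delta$, then*
$$\Big(1-\frac{4\beta\delta}m\Big)\frac{m^2}{4\beta^2\delta}\le\liminf_{N\to\infty}\sqrt N\,\mathcal E_N(\mathcal C_2)\le\limsup_{N\to\infty}\sqrt N\,\mathcal E_N(\mathcal C_2)\le\frac{m^2}{4\beta^2\delta}.$$

The order $N^{-1/2}$ and the resisting-oracle argument below are due to Nemirovsky and Yudin [14]. Exact lower bounds of a related kind, for other classes of convex functions, are given in [7, 20]. What is at stake here is the constant for classes of unbounded operators.

Fix $L>0$ and positive integers $J,N$. Put
$$t_i:=\frac L{J+i}\quad(1\le i\le N),\qquad t_{N+1}:=\frac L{\sqrt{J+N}},\qquad s_i:=\frac1{t_i}\sum_{l=i}^{N+1}t_l^2.$$
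For an orthonormal system $e_0,\dots,e_{N+1}$, define
$$a_i:=\sum_{l=1}^{i-1}t_le_l+s_ie_i\quad(1\le i\le N+1),\qquad t:=a_{N+1}=\sum_{l=1}^{N+1}t_le_l.$$
Telescoping gives $\sum_{l\ge i}t_l^2\le L^2/(J+i-1)$, so $s_i\le L(1+1/J)$. Therefore

$$\langle a_i,t\rangle=\|t\|^2\le L^2/J,\qquad\|a_i\|\le L_J:=L(1+2/J).\tag{4.1}$$

Given real numbers $D$ and $\lambda$, put $\ell_0:=0$ and $\ell_i(x):=\langle De_0+a_i,x\rangle-D^2$ for $i\ge1$. Let
$$f(x):=\tfrac12\|x-\lambda e_0\|^2+\max_{i\in I}\ell_i(x),$$
where $I$ is $\{1,\dots,N+1\}$ or $\{0,\dots,N+1\}$. The operator $F=\partial f$ is strongly monotone with modulus $1$. We answer a query $x$ by $x-\lambda e_0+\nabla\ell_i$, where $i$ is the least index attaining the maximum.

**Lemma 4.1.** *Let $n=2N+3$. For every deterministic method, the orthonormal system can be chosen so that $\langle x^N,e_{N+1}\rangle=0$.*

*Proof.* Fix $e_0$. Once the method has produced $x^j$, with $0\le j\le N$, choose a unit vector $e_{j+1}$ orthogonal to $e_0,\dots,e_j,x^0,\dots,x^j$. Whatever the later choices, $x^j$ is orthogonal to $e_l$ for all $l\ge j+1$. Hence $\ell_i(x^j)=\ell_{j+1}(x^j)$ for $i\ge j+1$, and the least maximizing index is at most $j+1$. The answer at $x^j$ is thus determined by $e_0,\dots,e_{j+1}$, so the construction is consistent. □

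*Proof of Theorem 4.1.* For the upper bounds, run Algorithm 2.1 with $x^0=y=0$ and $w^j=-v^j$. By Lemma 2.1 a), $\|x^*\|$ is bounded on each class, so (2.5) is uniform on it. Now let $N\to\infty$ and then $\gamma\to0$.

For the lower bounds, divide $F$ by $\beta$, so that $\beta=1$. In both constructions below, $\langle x^*,e_{N+1}\rangle=-t_{N+1}$ and $J$ does not depend on $N$. By Lemma 4.1 the error is at least $L/\sqrt{J+N}$, whence $\liminf\sqrt N\,\mathcal E_N\ge L$.

a) Put $M:=\Delta/\delta\ge\delta$ and take any $L\in(0,M)$. Let $D=\lambda=0$ and $I=\{1,\dots,N+1\}$. By (4.1), all $\ell_i$ coincide at $-t$. As $a_{N+1}=t$, we get $0\in\partial f(-t)$, that is, $x^*=-t$.

Every $v\in F(x)$ has the form $x+a$ with $\|a\|\le L_J$ and $\langle a,x\rangle\ge\langle t,x\rangle$. Put $q:=\langle v,x\rangle$. Then $q\ge-\|t\|^2/4$ and $\|v\|^2\le L_J^2+2q$. Using $2M\|v\|\le M^2+\|v\|^2$, we find
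$$\max_{\|z\|\le\delta}\langle v,z-x\rangle=\delta\|v\|-q\le\frac{\delta(M^2+L_J^2)}{2M}-\Big(1-\frac\delta M\Big)q\le\frac{\delta(M^2+L_J^2)}{2M}+\frac{L^2}{4J}.$$
For $J$ large, the right-hand side is at most $\delta M=\Delta$. So the problem belongs to $\mathcal C_1$. It remains to let $L\to M$.

b) Let $I=\{0,\dots,N+1\}$ and
$$D:=\frac m2-\delta>\delta,\qquad L:=\frac{D^2-\delta^2}\delta=\frac{m(m-4\delta)}{4\delta},\qquad\lambda:=2D+\frac{\|t\|^2}D.$$
All $\ell_i$ vanish at $(\lambda-D)e_0-t$, and at this point $x-\lambda e_0+\nabla\ell_{N+1}=0$. So this point is $x^*$.

Since $\delta^2(D^2+L^2)<D^4$, we can fix $J$ with $\delta^2(D^2+L_J^2)<D^4$ and $L^2/J\le D\delta$. On $B(0,\delta)$ we then have $\ell_i<0$ for all $i\ge1$. There $F(x)=\{x-\lambda e_0\}$, and $\|x-\lambda e_0\|\le2D+2\delta=m$. So the problem belongs to $\mathcal C_2$. □

The next theorem shows that the $o(N^{-1/2})$ of Corollary 3.1 cannot be made quantitative, even if the stepsizes are chosen with full knowledge of $F$.

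**Theorem 4.2.** *Let $0<\varepsilon_N\to0$ and $K=[-1,1]\times[0,1]$. There is a bounded operator $F$ on $K$, strongly monotone with modulus $1$ and with solution $x^*=0$, that has the following property. Every sequence*
$$x^0=(0,1),\qquad x^{j+1}=P_K(x^j-\rho_jv^j),\qquad v^j\in F(x^j),\quad\rho_j>0,$$
*satisfies $\min_{j\le N}\|x^j-x^*\|\ge\varepsilon_N/\sqrt N$ for infinitely many $N$.*

*Proof.* For $k\ge1$ put $\alpha_k:=2^{-k}$. Choose increasing integers $\nu_k\ge16/\alpha_k$ with $\varepsilon_{\nu_k}\le\sqrt{\alpha_k}/102$. Let
$$c_k:=1+2\alpha_k,\qquad u_k:=\sqrt{\alpha_k/\nu_k},\qquad c_\infty:=1,\qquad u_\infty:=0.$$
Then $c_k-c_{k+1}=\alpha_k$, and $u_k$ decreases with $u_k\le\alpha_k/4$. For $x=(p,q)$ define
$$f(x):=\tfrac12\|x\|^2+\max_{1\le i\le\infty}(c_i|p|-u_iq).$$
Let $F(0):=\{0\}$. For $x\ne0$, let $F(x)$ consist of the vectors $(p+\varsigma c_i,\,q-u_i)$, where $i$ attains the maximum, $\varsigma=\pm1$ and $\varsigma p=|p|$. Since $f\ge0=f(0)$, we have $F\subset\partial f$. So $F$ is bounded on $K$ and strongly monotone with modulus $1$, and $x^*=0$.

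Fix $k$, write $\alpha,u,\nu$ for $\alpha_k,u_k,\nu_k$, and put $\Phi(x):=q+u|p|/6$. We claim that every step $x\mapsto x^+$, of any size $\rho>0$, satisfies

$$\Phi(x^+)\ge\min\Big\{\frac u{24},\ \Phi(x)-\frac u{36\nu}\Big\}.\tag{4.2}$$

This is trivial for $x=0$. For $x\ne0$,
$$|p^+|=\min\big\{1,\ \big||p|-\rho(|p|+c_i)\big|\big\},$$
and $q^+=(1-\rho)q+\rho u_i$ if $\rho\le1$. If $\alpha|p|>uq$, then no index $i>k$ attains the maximum, so $u_i\ge u$. We distinguish four cases.

1. Let $\rho>1/2$. If $|p^+|\ge1/4$, then $\Phi(x^+)\ge u/24$. Otherwise $\rho(|p|+1)<|p|+1/4$, which forces $\rho<1$ and $|p|>1/4$. Then $\alpha|p|>u\ge uq$, so $q^+\ge u/2$.

2. Let $\rho\le1/2$ and $q\ge u/12$. Then $q^+\ge u/24$.

3. Let $\rho\le1/2$, $q<u/12$ and $\alpha|p|>uq$. Then $q^+\ge q+\rho u/2$ and $|p^+|\ge|p|-3\rho$. So $\Phi(x^+)\ge\Phi(x)$.

4. Let $\rho\le1/2$, $q<u/12$ and $\alpha|p|\le uq$. Then $|p|\le1/(12\nu)$, $q^+\ge q-\rho u/12$ and $|p^+|\ge\rho-|p|$. So $\Phi(x^+)\ge\Phi(x)-u|p|/3\ge\Phi(x)-u/(36\nu)$.

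This proves (4.2). As $\Phi(x^0)=1$, we get $\Phi(x^j)\ge u/24-u/36=u/72$ for $j\le\nu$. Finally $\Phi(x)\le\sqrt2\,\|x\|$, so $\|x^j\|\ge u/102\ge\varepsilon_\nu/\sqrt\nu$ for $j\le\nu=\nu_k$. This holds for every $k$. □

## 5. Application to a convex inequality constraint

Let $K=\{x:\varphi(x)\le0\}$, where $\varphi:\mathbb R^n\to\mathbb R$ is convex and takes a negative value. Projecting onto such a set may be expensive. In [1, Section 3] this is avoided by solving a sequence of problems over polyhedra, with no rate. The method of [6] uses a Minty-gap oracle and has a best-iterate distance estimate of order $N^{-1/4}$.

Lemma 2.2 lets us treat a violated constraint as a value of $F$ with weight zero. This leads to a single loop, in the manner of Polyak's switching scheme [17].

**ALGORITHM 5.1**

**Initialization.** Pick $\gamma>0$ and $x^0\in\mathbb R^n$, and put $b_0:=0$.

**Iteration $j$** ($j=0,1,\dots$).

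a) If $\varphi(x^j)\le0$, take $v^j\in F(x^j)$ and put $\theta_j:=\gamma/\max\{\gamma,\|v^j\|\}$, $s^j:=\theta_jv^j$.

b) If $\varphi(x^j)>0$, take $p^j\in\partial\varphi(x^j)$ and put $\theta_j:=0$, $s^j:=\gamma p^j/\|p^j\|$.

Compute $b_{j+1}$ by (2.4) and set $x^{j+1}:=x^j-s^j/(\beta b_{j+1})$.

**Theorem 5.1.** *Let $F$ be strongly monotone on $K$ with modulus $\beta$, and let $x^*$ solve $\mathrm{VIP}(K,F)$. If $G\le\Delta$ on a ball $B(y,\delta)\subset K$, then the iterates of Algorithm 5.1 satisfy (2.5) with $M=\Delta/\delta$.*

*Proof.* Condition (2.6) holds with equality. In case a), condition (2.7) is checked as in the proof of Theorem 2.2. In case b), every $z\in K$ satisfies
$$\langle p^j,x^j-z\rangle\ge\varphi(x^j)-\varphi(z)>0.$$
In particular $p^j\ne0$. Taking $z=x^*$ and $z=y+\delta p^j/\|p^j\|$ gives $\langle s^j,x^j-x^*\rangle\ge0$ and $\langle s^j,x^j-y\rangle\ge\delta\gamma$. This is (2.7) with $\theta_j=0$, and Lemma 2.2 applies. □

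**Remark 5.1.** By Slater's condition and Lemma 2.1 b), a suitable ball always exists. The operator is evaluated only at feasible points, although some iterates may be infeasible. We do not claim the rate of Section 3 for Algorithm 5.1.
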